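# Learning BosonSampling Distributions from Photon Counts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

BosonSampling is a standard quantum generative model. It sends $n$ photons through an interferometer with $m$ modes and records how many leave by each mode. The resulting distribution is believed to be hard to sample classically. We show that for a Haar-random interferometer it can nevertheless be learned from its samples, in total variation distance, by a classical polynomial-time algorithm whenever $m\ge n\log^{c_0}n$, for an absolute constant $c_0$. The algorithm recovers the interferometer itself from the first three moments of the counts. Earlier provable methods need other measurements of the quantum state, or control of the input.

For $m\ge n^2$, the method is algebraic and works for every well-conditioned interferometer. It uses the second factorial cumulant of the counts as an indefinite inner product on Hermitian matrices. With fewer modes, we compute a coarse estimate and refine it by a linearly convergent sequence of convex programs.

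## 1 Introduction

A basic question about a generative model is whether it can be fitted efficiently to its own output. We study this question for BosonSampling [1], which is both a proposal for quantum advantage and the basis of photonic Born machines [11].

Specifically, the parameter of the model is a matrix $A\in\mathbb C^{m\times n}$ with orthonormal columns. A tuple $(a_1,\dots,a_n)\in[m]^n$ is drawn with probability $|\operatorname{per}A_{a_1,\dots,a_n}|^2/n!$, where the matrix consists of the listed rows of $A$. We observe the counts $N_a=|\{i:a_i=a\}|$, whose joint law we call $P_A$. In the standard setting, $A$ is Haar-random. Given independent samples of $P_A$, a learner must output $\hat A$ with $d_{TV}(P_{\hat A},P_A)\le\epsilon$. The matrix $\hat A$ then specifies an optical generator for the learned distribution.

The likelihood is a permanent and is intractable. Low-order moments are tractable, but counting photons discards all phases, and each moment mixes the contributions of all $n$ inputs.

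In section 2, we give a polynomial-time learner for every $A$ whose row outer products robustly span the Hermitian matrices (Theorem 3). This covers Haar-random $A$ with $m\ge n^2$, which includes the regime of the original hardness argument.

Our second and main contribution (section 3) treats $m<n^2$, where such spanning is impossible. Together, the two algorithms show that **for every $m\ge n\log^{c_0}n$, a $1-o(1)$ fraction of BosonSampling distributions can be learned with polynomial time and samples** (Theorem 9). We do not optimize the exponents, and we leave smaller $m$ open.

### 1.1 The Indeterminacies of BosonSampling

**Notation:** $M^*$ is the adjoint, $M^\dagger$ the pseudoinverse, and $\circ$ the entrywise product. The spectral, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The Euclidean norm is $|\cdot|$. Running times count real arithmetic operations.

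The law $P_A$ is unchanged if we multiply rows or columns by phases, permute the columns, or conjugate all entries. We call the resulting matrices *equivalent*. To *recover $A$ to accuracy $\epsilon$* is to output a column-orthonormal matrix within spectral distance $\epsilon/n$ of a matrix equivalent to $A$.

Recovery implies learning, as in [3]. Let $s=n!^{-1/2}\sum_\pi e_{\pi(1)}\otimes\dots\otimes e_{\pi(n)}$. The tuple probabilities are the squared moduli of the entries of the unit vector $A^{\otimes n}s$. Hence
$$d_{TV}(P_{\hat A},P_A)\le|\hat A^{\otimes n}s-A^{\otimes n}s|\le n\|\hat A-A\|.$$
Any estimate can be made column-orthonormal by taking its polar factor, which at most doubles the error.

### 1.2 Related Work and Contributions

Many results on learning quantum output distributions are negative. Random circuits of sufficient depth are hard on average for statistical query algorithms [15]. Free-fermion distributions without a fixed particle number are hard in the worst case [14].

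Aaronson and Grewal [2] learn non-interacting fermions using several measurement bases, and leave open both learning from the standard basis alone and the bosonic case. The closest result to ours is by Iosue et al. [8]. They learn every BosonSampling *state* in polynomial time from heterodyne measurements, which are sensitive to phase. Interferometer tomography [12] instead chooses one- and two-photon inputs. Neither method applies to samples of $P_A$.

Low-order count correlations have been used as benchmarks [21]. Training procedures have been developed for boson Born machines [11] and Gaussian boson sampling [4]. To our knowledge, no polynomial-time guarantee for learning Haar-random $P_A$ from samples was known for growing $n$, at any number of modes.

We use a technique of Voss, Belkin and Rademacher [20], who replace whitening in noisy ICA by the pseudoinverse of an indefinite cumulant matrix. Reading phase information from short cycles is familiar from determinantal point processes [18]. Kayal's equivalence test for the permanent [10] and the tensor ring algorithm of Chen et al. [7] solve related algebraic problems. Both impose spanning conditions like that of section 2, and the former needs exact evaluations.

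## 2 Recovery in a Pseudo-Euclidean Space

### 2.1 Cumulants of the Photon Counts

Let $u_a^*$ be row $a$ of $\sqrt mA$ and let $\phi_a=u_au_a^*$, so that $\sum_a\phi_a=mI$. Let $\mathcal H$ be the real space of $n\times n$ Hermitian matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. Define $\Phi:\mathbb R^m\to\mathcal H$ by $\Phi x=\sum_ax_a\phi_a$. Let $\mathcal D$ be the projection onto diagonal matrices, and put $J=\mathrm{Id}-2\mathcal D$.

Let $h$, $C$ and $T$ be the first three derivative tensors at $x=0$ of $\log\mathbb E\prod_a(1+mx_a)^{N_a}$. They are polynomials in the factorial moments of order at most three. Since $N_a\le n$, Hoeffding's inequality estimates them to error $\epsilon$, with probability $1-\delta$, from $\operatorname{poly}(m,1/\epsilon)\log(1/\delta)$ samples.

**Lemma 1.** *We have $h_a=|u_a|^2$, $C=\Phi^*J\Phi$ and $T(x,y,z)=t(\Phi x,\Phi y,\Phi z)$, where*
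$$t(X,Y,Z)=2\operatorname{Re}\operatorname{tr}(JX\,JY\,JZ)+4\operatorname{tr}(\mathcal DX\,\mathcal DY\,\mathcal DZ).$$

*Proof.* The expectation equals $s^*(I+\Phi x)^{\otimes n}s=\operatorname{per}(I+\Phi x)$. Split $\Phi x=D+O$ into diagonal and off-diagonal parts. Then
$$\operatorname{per}(I+D+O)=\det(I+D)\operatorname{per}(I+(I+D)^{-1}O).$$
Up to third order, the last permanent involves only the identity, 2-cycles and 3-cycles. To that order the logarithm is
$$\operatorname{tr}D+\tfrac12(\operatorname{tr}O^2-\operatorname{tr}D^2)+\tfrac16(2\operatorname{tr}O^3-6\operatorname{tr}DO^2+2\operatorname{tr}D^3).$$
The last bracket equals $2\operatorname{tr}(O-D)^3+4\operatorname{tr}D^3$. Polarization finishes the proof. ∎

### 2.2 Isolating the Diagonal

For the rest of this section, assume that $n\ge3$ and that the $n^2$-th singular value $\sigma$ of $\Phi$ is positive. The matrix $C$ then has $n$ negative eigenvalues, so it cannot be used for whitening. As in [20], we use $C^\dagger$ as an indefinite inner product. Because $\Phi$ is onto,
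$$\Phi C^\dagger\Phi^*=J.\tag{1}$$

An indefinite form does not determine a preferred negative subspace, so $C$ alone does not locate the diagonal matrices. We obtain a second form by contracting $T$ with itself, as one does for the Killing form of an algebra. Write $T_x=T(x,\cdot,\cdot)$ and define
$$B_{ab}=\operatorname{tr}(T_{e_a}C^\dagger T_{e_b}C^\dagger).$$
Let $E_{jl}$ denote the matrix units, and let $p_j=\Phi^*E_{jj}=(|u_{aj}|^2)_a$.

**Proposition 2.** *The matrix $L:=\Phi^*\mathcal D\Phi=\sum_jp_jp_j^T$ satisfies*
$$(4n-8)L=B-(2n-8)C-2hh^T.$$

*Proof.* Let $t_X$ be the symmetric operator on $\mathcal H$ representing $t(X,\cdot,\cdot)$. By (1), $B$ is the pullback under $\Phi$ of $b(X,Y)=\operatorname{tr}(t_XJt_YJ)$. We use block form for the splitting of $\mathcal H$ into diagonal and off-diagonal matrices, in that order.

For $D=\operatorname{diag}(d)$, the operator $t_D$ is block diagonal. It multiplies entry $(j,j)$ by $2d_j$, and entry $(j,l)$ with $j\ne l$ by $-(d_j+d_l)$. Therefore
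$$b(D,D)=4\sum_jd_j^2+\sum_{j\ne l}(d_j+d_l)^2=2n\operatorname{tr}D^2+2(\operatorname{tr}D)^2.$$

For off-diagonal $O$, the blocks of $t_O$ agree up to sign with those of $X\mapsto OX+XO$. That map has squared Frobenius norm $2n\operatorname{tr}O^2$. Its first diagonal block vanishes, and each mixed block has squared norm $2\operatorname{tr}O^2$. The mixed blocks enter $b$ with a minus sign, so $b(O,O)=(2n-8)\operatorname{tr}O^2$.

In the standard real basis of $\mathcal H$, the operator $t_D$ is diagonal and $t_O$ has zero diagonal. Thus $b(D,O)=0$. Subtracting $(2n-8)(\operatorname{tr}O^2-\operatorname{tr}D^2)+2(\operatorname{tr}D)^2$ from $b(D+O,D+O)$ leaves $(4n-8)\operatorname{tr}D^2$. ∎

### 2.3 Full Recovery of the Interferometer

**Recovering the moduli.** Put $M=-C^\dagger L$, so that $\Phi M=\mathcal D\Phi$ by (1). Factor $L=QQ^T$ with $Q\in\mathbb R^{m\times n}$. The vectors $q_j=Q^\dagger p_j$ are orthonormal, and
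$$Q^\dagger M^TT_{Mx}M(Q^\dagger)^T=2\sum_j(p_j^Tx)\,q_jq_j^T.\tag{2}$$
For a standard Gaussian $x$, diagonalizing (2) gives each $p_j=Qq_j$. Its sign is fixed by $\sum_ap_j(a)=m$.

**Recovering the phases.** Let $\Pi_j$ project $\mathcal H$ onto the off-diagonal entries of row and column $j$. We have $\Phi C^\dagger p_j=-E_{jj}$, so the description of $t_D$ above gives
$$S_j:=2p_jp_j^T+T_{C^\dagger p_j}=\Phi^*\Pi_j\Phi,\qquad S_1C^\dagger S_l=\Phi^*\Pi_1\Pi_l\Phi.$$
Write $e_{jl}(z)=zE_{jl}+\bar zE_{lj}$. For $l>1$, the map $\Pi_1\Pi_l$ projects onto the plane $e_{1l}(\mathbb C)$. Any factorization $S_1C^\dagger S_l=vv^T+v'v'^T$ therefore gives the images under $\Phi^*$ of an orthonormal basis of this plane.

After rephasing the columns of $A$ and possibly conjugating, we thus know $\Phi^*e_{12}(1)$, $\Phi^*e_{12}(i)$ and every $\Phi^*e_{1l}(1)$. For distinct $j,k,l$, Lemma 1 and (1) give
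$$T\big(C^\dagger\Phi^*e_{jk}(z),\,C^\dagger\Phi^*e_{kl}(z'),\,\cdot\big)=\Phi^*e_{jl}(zz').\tag{3}$$
Apply (3) along the index paths $(2,1,l)$, then $(1,2,l)$, then $(j,1,l)$. This yields $\Phi^*$ on a basis of $\mathcal H$, which is every entry of every $\phi_a$. The top eigenpair of $\phi_a$ gives $u_a$ up to phase.

> **Algorithm 1.** Estimate $h,C,T$, and truncate $C$ to rank $n^2$. Compute $L$ by Proposition 2, the $p_j$ by (2), and the $\phi_a$ by (3). Return the polar factor of the matrix with rows $u_a^*/\sqrt m$.

**Theorem 3.** *For every $A$ with $n\ge3$ and $\sigma>0$, Algorithm 1 recovers $A$ to accuracy $\epsilon$ with probability $1-\delta$, using $\operatorname{poly}(m,1/\sigma,1/\epsilon,1/\delta)$ time and samples.*

*Proof.* We have shown correctness for exact inputs. The computation has a constant number of layers. Each is a bounded-degree polynomial map, a pseudoinverse or factorization at known rank, or an eigenvector computation.

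The nonzero singular values of $C$, $L$ and $S_1C^\dagger S_l$ are at least $\sigma^2$. Since $|p_j-p_l|\ge\sigma$, all eigenvalue gaps in (2) are $\Omega(\sigma\delta/n^2)$ with probability $1-\delta/2$.

Truncate each estimated matrix to its known rank. The standard perturbation bounds for pseudoinverses and invariant subspaces [16] then show that each layer multiplies a sufficiently small error by at most $\operatorname{poly}(m,1/\sigma,1/\delta)$. For a factorization, we measure the error from the nearest exact factorization, which suffices because every exact choice is valid. Finally, an error $\epsilon'$ in $\phi_a$ causes an error $O(\sqrt{\epsilon'})$ in $u_a$, up to phase. ∎

To treat Haar-random $A$, let $Z$ be an $m\times n$ standard complex Gaussian matrix with rows $z_a^*$. Put $\zeta_a=z_az_a^*$. We may take
$$u_a=Wz_a,\qquad W=(Z^*Z/m)^{-1/2}.\tag{4}$$
We also use the Carbery–Wright inequality [6]: a real polynomial $p$ of degree $d$ in Gaussian variables satisfies $\Pr[|p|\le\gamma(\mathbb Ep^2)^{1/2}]=O(d\gamma^{1/d})$.

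**Corollary 4.** *If $m\ge n^2$ and $A$ is Haar-random, then $\sigma\ge n^{-7}/9$ with probability $1-O(1/n)$. In that event Algorithm 1 runs in polynomial time.*

*Proof.* Consider $\zeta_1,\dots,\zeta_{n^2}$. The distance of $\zeta_a$ from the span of the others is at least $|z_a^*Xz_a|$, for a unit $X\in\mathcal H$ independent of $z_a$. This quadratic form has second moment at least 1. So all the distances exceed $n^{-6}$ with probability $1-O(1/n)$, and the least singular value is then at least $n^{-7}$. Lastly, $\phi_a=W\zeta_aW$, and $W^2\succeq I/9$ except with exponentially small probability. ∎

## 3 Recovery with Nearly Linearly Many Modes

We now assume $n\log^{c_0}n\le m\le n^2$, with $n$ large, and no longer rely on (1). Put
$$K_{ab}=u_a^*u_b,\quad F_a=\phi_a-I,\quad G_a=\mathcal DF_a,\quad\Psi_a=JF_a=F_a-2G_a,\quad\Lambda_{ab}=\operatorname{tr}G_aG_b.$$
We first estimate $K$, which determines the $u_a$ only up to a common unitary. We then solve for the $u_a$ and the reflected matrices $\Psi_a$ as separate unknowns. This avoids having to know the basis that defines $J$. That basis is recovered at the end from $G_1$.

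### 3.1 Regularity of a Random Interferometer

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le y\log^cn$ for an absolute constant $c$ *independent of $c_0$*. Let $\kappa=(n/m)^{1/12}$, and note that $n^{-1/2}\le\kappa^6$. Choosing $c_0$ last makes every quantity that is $\tilde O(\kappa)$ tend to zero.

For a family $(X_a)$ of vectors or matrices, put
$$\|X\|_F^2=\sum_a\|X_a\|_F^2,\qquad[\![X]\!]=\sup_{|x|=1}\Big\|\sum_ax_aX_a\Big\|_F.$$
For example, $[\![u]\!]=\sqrt m$. We repeatedly use the inequalities
$$\sum_a|\langle X_a,Y\rangle|^2\le[\![X]\!]^2\|Y\|_F^2,\qquad\Big\|\sum_aX_a\otimes Y_a\Big\|_F\le[\![X]\!]\,\|Y\|_F.$$

**Proposition 5.** *With probability $1-n^{-\omega(1)}$, the following hold.*

**(R1)** *$\|u_a\|_\infty\lesssim1$ and $|K_{ab}-n\delta_{ab}|\lesssim\sqrt n$. Also $|u_b^*G_cu_a|\lesssim\sqrt n$ for $c\notin\{a,b\}$. In particular, $|\Lambda_{ab}|\lesssim\sqrt n$ for $a\ne b$.*

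**(R2)** *$[\![F]\!]\lesssim n$, $[\![G]\!]\lesssim\sqrt m$ and $\|K\circ\Lambda\|\lesssim n^2$. Also $\|\sum_{a\in S}\phi_a\|\lesssim n+|S|$ for every $S\subseteq[m]$.*

**(R3)** *If $u_a^*y$ is real, then $\sum_{b\ne a}(\operatorname{Re}y^*\phi_bu_a)^2\ge nm|y|^2/10$.*

**(R4)** *The zero-diagonal matrices with entries $|K_{ab}|^2/n-1$ and $K_{ab}^2/n$ each have the form $\Omega+\Omega'$, where $\|\Omega\|\lesssim\sqrt m$ and $\|\Omega'\|_{\max}\lesssim\kappa^6$.*

**(R5)** *For Hermitian $\Delta_a$ with $\sum_a\Delta_a=0$, put $M_b=\sum_{a\ne b}\phi_a\phi_b\Delta_a$ and $M'_b=\sum_{a\ne b}\phi_au_b\otimes\Delta_au_b$. Then*
$$\sum_b\Big(\big\|M_b-\textstyle\sum_a\phi_a\Delta_a\big\|_F^2+|M'_b|^2\Big)\lesssim n^2m\|\Delta\|_F^2.$$

The proof is in appendix A. These properties are preserved under equivalence, and we assume them from now on.

We take enough samples that $h,C,T$ have errors at most $m^{-10}$. Such errors are absorbed by the $\tilde O$ terms in section 3.2. In each convex program below, $\rho$ is a sufficiently large fixed power of $\log n$, independent of $c_0$. With slack in $\rho$, each feasible set contains a ball of inverse-polynomial radius within its equality constraints, so the ellipsoid method applies.

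### 3.2 A Coarse Estimate

For distinct $a,b,c$, Lemma 1 and (R1) give
$$C'_{ab}:=C_{ab}+2(h_a+h_b-n)=|K_{ab}|^2-2\Lambda_{ab},\qquad T_{abc}=2\operatorname{Re}(K_{ab}K_{bc}K_{ca})+\tilde O(n).\tag{5}$$
The omitted part of $T_{abc}$ is
$$-4\sum_{\rm cyc}\operatorname{Re}\big(K_{ab}\,u_b^*(G_c+I)u_a\big)+12\operatorname{tr}(\mathcal D\phi_a\,\mathcal D\phi_b\,\mathcal D\phi_c).$$

**Proposition 6.** *With probability $1-o(1)$ over $A$, we can compute in polynomial time a Hermitian $\hat K$ such that $\|\hat K-K\|_{\max}\lesssim1$, after replacing $A$ by an equivalent matrix.*

Appendix B proves this from (5). The entrywise bound still allows a spectral error larger than $\|K\|=m$, so we cannot simply factor $\hat K$. Instead, define an affine map with zero diagonal by
$$\mathcal R(K')_{ab}=\frac{\hat K_{ab}}n\Big(2\operatorname{Re}(\overline{\hat K_{ab}}K'_{ab})-|\hat K_{ab}|^2-C'_{ab}\Big),\qquad a\ne b.$$
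Writing $K'_a$ for column $a$, find a Hermitian $K'$ satisfying
$$\begin{gathered}0\preceq K'\preceq mI,\quad\operatorname{tr}K'=mn,\quad\|K'-\hat K\|_{\max}\le\rho,\quad\|\mathcal R(K')\|\le\rho\sqrt{nm},\\ mK'_{aa}-2\operatorname{Re}(\hat K_a^*K'_a)+|\hat K_a|^2\le\rho^2m\quad\text{for all }a.\end{gathered}\tag{6}$$
Let $\tilde A$ consist of the top $n$ orthonormal eigenvectors of $K'$. Let $\tilde u_a^*$ be the rows of $\sqrt m\tilde A$, and put $\tilde\phi_a=\tilde u_a\tilde u_a^*$.

**Proposition 7.** *Program (6) is feasible. After applying one unitary to all the $\tilde u_a$ and rephasing the $u_a$, we have*
$$|u_a-\tilde u_a|\lesssim1,\qquad[\![u-\tilde u]\!]\lesssim\kappa^2\sqrt m,\qquad\tilde u_a^*u_a\in\mathbb R,\qquad\textstyle\sum_a\tilde\phi_a\Psi_a\in\mathcal H.$$

*Proof.* **Feasibility.** Suppose $E=K'-K$ has entries $\tilde O(1)$. By (5), for $a\ne b$,
$$\mathcal R(K')_{ab}=\frac{|K_{ab}|^2}nE_{ab}+\frac{K_{ab}^2}n\overline{E_{ab}}+\frac2nK_{ab}\Lambda_{ab}+\tilde O(n^{-1/2}).\tag{7}$$
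By (R2), the last two terms form a matrix of norm $\tilde O(n+m/\sqrt n)=\tilde O(\sqrt{nm})$. The left side of the last constraint in (6) equals $(mK'-K'^2)_{aa}+|K'_a-\hat K_a|^2$. Since $K^2=mK$, the matrix $K$ is feasible.

**Spectral error.** Let $K'$ be feasible. Then $E$ has trace zero and at most $n$ negative eigenvalues. Its nuclear norm is therefore at most $2\sqrt n\|E\|_F\lesssim m\sqrt n$.

Take $\Omega$ from (R4) and unit vectors $x,y$. Split each vector into its entries of modulus at most $\kappa^{-2}/\sqrt m$ and a remainder, which has at most $\kappa^4m$ nonzero entries. By nuclear–spectral duality, the two small-entry parts contribute
$$\tilde O\big(m\sqrt n\cdot\sqrt m\cdot\kappa^{-4}/m\big)=\tilde O(\kappa^2m)$$
to $x^*(\Omega\circ E)y$. The other parts contribute $\tilde O(\kappa^2m)$, because $\|\Omega\circ E\|_{\max}\lesssim1$. Also $\|\Omega'\circ E\|\lesssim\kappa^6m$. The same bounds hold for $\bar E$. Solving (7) for $E$ gives $\|E\|\lesssim\kappa^2m$.

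**Row error.** Put $\Pi=K/m$, $\Pi'=K'/m$, $\tilde\Pi=\tilde A\tilde A^*$ and $Y=\tilde\Pi-\Pi$. Then $\|Y\|\lesssim\kappa^2$, and $\tilde\Pi$ rounds each eigenvalue of $\Pi'$ to the nearer of 0 and 1. Hence $(\tilde\Pi-\Pi')^2\preceq\Pi'-\Pi'^2$. The diagonal of the right side is at most $\rho^2/m$ by (6). So every row of $Y$ has norm $\tilde O(m^{-1/2})$.

The matrix $Y^2$ commutes with $\Pi$, and $\Pi\tilde\Pi\Pi=\Pi(I-Y^2)$. With $g(y)=(1+y)/\sqrt{1-y^2}$, it follows that $g(Y)A$ is an orthonormal basis of the range of $\tilde\Pi$. After a common unitary, we may take $\tilde A=g(Y)A$.

Since $|g(y)-1|\le2|y|$ for small $y$, the first two claims follow. Moreover, $P:=\frac1m\sum_a\tilde u_au_a^*=A^*g(Y)A$ is Hermitian and within $o(1)$ of $I$.

**Alignment.** Define $S(X)=\frac1{nm}\sum_a\tilde\phi_aX\Psi_a$. From $\Psi_a=\phi_a-I-2G_a$ and (R1), we get, in spectral norm,
$$S(X)=\frac1{nm}\sum_a(u_a^*Xu_a)\tilde u_au_a^*+\tilde O(n^{-1/2}\|X\|).$$
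In particular, $S(I)=P+\tilde O(n^{-1/2})$.

For traceless $X$, (R2) gives $\sum_a|u_a^*Xu_a|^2\lesssim n^3\|X\|^2$. So only $\tilde O(n)$ of the coefficients $u_a^*Xu_a$ exceed $n\|X\|/200$ in modulus. By the subset bound in (R2), their terms contribute $\tilde O(\kappa^6\|X\|)$. Thus $\|S(X)\|\le\|X\|/100$.

Let $R(X)$ be the unitary polar factor of $S(I+X)$. The polar factor is 2-Lipschitz on matrices with least singular value at least $1/2$ [5, Theorem VII.5.1]. Hence, for a suitable $r=\tilde O(n^{-1/2})$, we have $\|R(X)-I\|\le r/25$ for all traceless $X$ with $\|X\|\le r$. The continuous map $X\mapsto nR(X)/\operatorname{tr}R(X)-I$ sends this convex set into itself.

At a Brouwer fixed point, $R=c(I+X)$ for a scalar $c$. Then $S(R)R^*$ is $c$ times a positive definite matrix. Its trace $\frac1{nm}\sum_a\operatorname{tr}(\tilde\phi_aR\Psi_aR^*)$ is real, so $c$ is real and $S(R)R^*$ is Hermitian.

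Replacing $\tilde u_a$ by $R^*\tilde u_a$ gives the fourth claim. Rephasing each $u_a$ by an angle $\tilde O(n^{-1/2})$ gives the third. Both changes preserve the first two bounds. ∎

### 3.3 Refinement by Convex Programs

The construction below commutes with unitary changes of basis. We may therefore analyze it in the coordinates of Proposition 7.

**The search region.** The unknown is $\theta=(y_a,\Psi'_a)_a$, with $y_a\in\mathbb C^n$ and $\Psi'_a\in\mathcal H$. Put
$$X_a=\Psi'_a+I-\tilde\phi_a-\tilde u_ay_a^*-y_a\tilde u_a^*.$$
Let $\mathcal K$ be the convex set on which, for all $a$,
$$\begin{gathered}|y_a|\le\rho,\quad[\![y]\!]\le\rho\kappa^2\sqrt m,\quad\|X_a\|\le\rho,\quad[\![X]\!]\le\rho\sqrt m,\quad[\![(X_b\tilde u_a)_b]\!]\le\rho\kappa^2\sqrt{nm},\\ \tilde u_a^*y_a\in\mathbb R,\qquad\textstyle\sum_a\Psi'_a=0,\qquad\sum_a\tilde\phi_a\Psi'_a\in\mathcal H.\end{gathered}$$
The true point $\theta_\star=(u-\tilde u,\Psi)$ has $X_a=y_ay_a^*-2G_a$. It lies in $\mathcal K$ by Proposition 7, (R1) and (R2). For the fifth constraint, note that $[\![(G_b\tilde u_a)_b]\!]\le[\![G]\!]\,\|\tilde u_a\|_\infty\lesssim\sqrt m$ and that $|y_b^*\tilde u_a|\lesssim\sqrt n$.

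**The equations.** For $\theta\in\mathcal K$, put
$$u'_a=\tilde u_a+y_a,\quad\phi'_a=u'_au_a'^*,\quad F'_a=\phi'_a-I,\quad G'_a=\tfrac12(F'_a-\Psi'_a)=\tfrac12(y_ay_a^*-X_a).$$
For distinct indices, define
$$\begin{aligned}f_3(\theta)_{abc}&=2\operatorname{Re}\operatorname{tr}\Psi'_a\Psi'_b\Psi'_c+4\operatorname{Re}\operatorname{tr}G'_aG'_bG'_c+2\operatorname{tr}(\Psi'_a+\Psi'_b+\Psi'_c),\\ f_2(\theta)_{ab}&=\operatorname{tr}F'_a(\Psi'_b+I).\end{aligned}$$
Let $f=(f_3,\lambda f_2)$, where $\lambda=\kappa^{-3}\sqrt m$. We have $F_a=\Phi(e_a-\mathbf 1/m)$ and $\operatorname{tr}F_a=-\operatorname{tr}\Psi_a=h_a-n$. By Lemma 1, $f(\theta_\star)$ is thus a known affine function of $h,C,T$. Let $\hat f$ be its empirical value.

> **Algorithm 2.**
> 1. Compute $\hat K$, solve (6), and choose any $\theta_0\in\mathcal K$.
> 2. For $O(\log(m/\epsilon))$ rounds, let $\theta_{k+1}$ minimize $|\hat f-f(\theta_k)-Df(\theta_0)(\theta-\theta_k)|$ over $\theta\in\mathcal K$.
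> 3. Express the final $u'_a$ in an eigenbasis of $G'_1$. Return the polar factor of the matrix with rows $u_a'^*/\sqrt m$.

Convergence rests on the fact that $Df$ is injective and nearly constant along $\mathcal K$. For a direction $v=(w,\Delta)$, define $\mathcal Lv=(\mathcal L_3\Delta,\lambda\mathcal L_2w)$ on distinct indices by
$$(\mathcal L_3\Delta)_{abc}=2\sum_{\rm cyc}\operatorname{Re}\operatorname{tr}\phi_a\phi_b\Delta_c,\qquad(\mathcal L_2w)_{ab}=2\operatorname{Re}w_a^*\phi_bu_a.$$

**Proposition 8.** *For all $\theta\in\mathcal K$ and $v=(w,\Delta)\in\mathcal K-\mathcal K$,*
$$|\mathcal L_2w|^2\ge\tfrac13nm\|w\|_F^2,\qquad|\mathcal L_3\Delta|^2\ge\tfrac12nm^2\|\Delta\|_F^2,\qquad|Df(\theta)v-\mathcal Lv|\le\tfrac1{20}|\mathcal Lv|.$$

*Proof.* **The bound on $\mathcal L_2$.** Since $\tilde u_a^*w_a$ is real, $|\operatorname{Im}u_a^*w_a|\lesssim|w_a|$. We can make $u_a^*w_a$ real by subtracting from $w_a$ a real multiple of $iu_a$ of length $\tilde O(|w_a|/\sqrt n)$. This leaves $\mathcal L_2w$ unchanged, and (R3) applies.

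**The bound on $\mathcal L_3$.** Put $s_{abc}=\operatorname{Re}\,(\Delta_cu_b)^*\phi_au_b$, which is symmetric in $a$ and $b$. With sums over distinct triples,
$$\tfrac14|\mathcal L_3\Delta|^2=3\sum s_{abc}^2+6\sum s_{abc}s_{cba}.$$
For the first sum, fix $b,c$ and apply (R3) at $u_b$ with $y=\Delta_cu_b$. Removing the term $a=c$ costs $\tilde O(n^2|y|^2)$. Also $\sum_{b\ne c}|\Delta_cu_b|^2\ge(m-2n)\|\Delta_c\|_F^2$. The first sum is therefore at least $nm^2\|\Delta\|_F^2/20$.

In the second sum, adding the terms $a=c\ne b$ costs
$$\sum_{a\ne b}s_{aba}^2\lesssim n\sum_{a,b}|u_b^*\Delta_au_a|^2\lesssim n^2m\|\Delta\|_F^2.$$
Now fix $b$ and use $2\operatorname{Re}\alpha\operatorname{Re}\beta=\operatorname{Re}(\alpha\beta+\alpha\bar\beta)$. The first product sums to $\operatorname{tr}M_b^2$. The second sums to the inner product of $M'_b$ with its tensor-swapped copy. Thus
$$2\sum_{a,c\ne b}s_{abc}s_{cba}\ge\operatorname{Re}\operatorname{tr}M_b^2-|M'_b|^2.$$
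The matrix $H=\sum_a\tilde\phi_a\Delta_a$ is Hermitian, so $\operatorname{Re}\operatorname{tr}M_b^2\ge-\|M_b-H\|_F^2$. With $y=u-\tilde u$, we have $\phi_a-\tilde\phi_a=u_ay_a^*+y_a\tilde u_a^*$. Proposition 7 then gives
$$\big\|H-\textstyle\sum_a\phi_a\Delta_a\big\|_F\lesssim\kappa^2\sqrt{nm}\,\|\Delta\|_F.$$
By (R5), the second sum is at least $-\tilde O(\kappa^4)\,nm^2\|\Delta\|_F^2$. This proves the bound.

**Consequences of the constraints.** Put $d_a=u'_a-u_a$. On $\mathcal K$ we have
$$\begin{gathered}|d_a|\lesssim1,\quad[\![d]\!]\lesssim\kappa^2\sqrt m,\quad[\![F']\!]\lesssim n,\\ \|G'_a\|\lesssim1,\quad[\![G']\!]\lesssim\sqrt m,\quad[\![(G'_bu'_a)_b]\!]\lesssim\kappa^2\sqrt{nm}.\end{gathered}$$
The bound on $[\![F']\!]$ uses (R2) and $[\![\phi'-\phi]\!]\lesssim\sqrt m\max_a|d_a|$. Since $\phi'_a=F'_a+I$ and $m\le n^2$, it implies
$$\sum_a|x^*\phi'_ax'|^2\lesssim n^2|x|^2|x'|^2\quad\text{for all vectors }x,x'.\tag{8}$$

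**The derivative of $f_3$.** With $\dot G_c=(u'_cw_c^*+w_cu_c'^*-\Delta_c)/2$,
$$(Df_3\,v)_{abc}=\sum_{\rm cyc}\Big(2\operatorname{Re}\operatorname{tr}(\Psi'_a\Psi'_b+I)\Delta_c+4\operatorname{Re}\operatorname{tr}G'_aG'_b\dot G_c\Big),$$
where
$$\Psi'_a\Psi'_b+I=\phi'_a\phi'_b-F'_a-F'_b-2F'_aG'_b-2G'_aF'_b+4G'_aG'_b.$$
Hermitian families $P,Q$ satisfy
$$\sum_{a,b}|\operatorname{tr}P_aQ_bY|^2\le m[\![P]\!]^2\max_b\|Q_b\|^2\,\|Y\|_F^2,$$
and the same holds with $P_a$ and $Q_b$ in the other order. So the terms after $\phi'_a\phi'_b$ contribute $\tilde O(n\sqrt m\|\Delta\|_F)$ in norm. The terms containing $\dot G$ contribute $\tilde O(m\sqrt n\|w\|_F+m\|\Delta\|_F)$. What remains is
$$\operatorname{tr}(\phi'_a\phi'_b-\phi_a\phi_b)\Delta_c=K_{ab}\big(u_b'^*\Delta_cu'_a-u_b^*\Delta_cu_a\big)+\big(u_a'^*d_b+d_a^*u'_b-d_a^*d_b\big)u_b'^*\Delta_cu'_a.$$
By (R1) and the bound on $[\![d]\!]$, the first summand has norm $\tilde O(\kappa^2m\sqrt n\|\Delta\|_F)$. The second has norm $\tilde O(n\sqrt m\|\Delta\|_F)$: apply (8) in $a$ to its first part, apply (8) in $b$ to its second, and use $|d_a^*d_b|\lesssim1$ for its third. Altogether,
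$$|Df_3\,v-\mathcal L_3\Delta|\lesssim\kappa^2m\sqrt n\|\Delta\|_F+m\sqrt n\|w\|_F.\tag{9}$$

**The derivative of $f_2$.** We have
$$(Df_2\,v-\mathcal L_2w)_{ab}=\operatorname{tr}F'_a\Delta_b+2\operatorname{Re}w_a^*\big(\phi'_bd_a+K_{ba}d_b-2G'_bu'_a+(d_b^*u_a)u'_b\big).$$
The trace term has norm $\tilde O(n\|\Delta\|_F)$. By (8) and the constraints, the first three terms in the bracket contribute $\tilde O(\kappa^2\sqrt{nm}\|w\|_F)$.

For the last term, fix $a$. The weights $|d_b^*u_a|^2$ are $\tilde O(n)$ and sum to $\tilde O(\kappa^4nm)$. So only $\tilde O(\kappa^2m)$ of them exceed $\kappa^2n$. Applying the subset bound in (R2) and the bound on $[\![d]\!]$ to those indices gives
$$\sum_b|d_b^*u_a|^2|w_a^*u'_b|^2\lesssim\kappa^2nm|w_a|^2.$$
Hence
$$|Df_2\,v-\mathcal L_2w|\lesssim\kappa\sqrt{nm}\|w\|_F+n\|\Delta\|_F.\tag{10}$$

Our choice of $\lambda$ gives $m\sqrt n=\kappa^3\lambda\sqrt{nm}$ and $\lambda n=\kappa^3m\sqrt n$. Together with the two lower bounds, (9) and (10) yield $|Df(\theta)v-\mathcal Lv|\lesssim\kappa|\mathcal Lv|$. This proves the last claim for large $c_0$. ∎

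**Theorem 9.** *There is an absolute constant $c_0$ with the following property. Let $m\ge n\log^{c_0}n$ and let $A$ be Haar-random. With probability $1-o(1)$ over $A$ as $n\to\infty$, uniformly in $m$, the following holds for all $\epsilon,\delta\in(0,1)$. A classical algorithm using $\operatorname{poly}(m,1/\epsilon,1/\delta)$ time and samples of $P_A$ recovers $A$ to accuracy $\epsilon$ with probability $1-\delta$. In particular, its output satisfies $d_{TV}(P_{\hat A},P_A)\le\epsilon$.*

*Proof.* For $m\ge n^2$, use Theorem 3 and Corollary 4. Otherwise run Algorithm 2. Take enough samples that $|\hat f-f(\theta_\star)|\le\epsilon'$, and solve each minimization to additive error $\epsilon'$.

Let $r_k=|\mathcal L(\theta_k-\theta_\star)|$. Integrate $Df$ along the segment from $\theta_k$ to $\theta_\star$, which lies in $\mathcal K$. By Proposition 8, the objective at $\theta_\star$ is at most $\epsilon'+r_k/10$. Therefore
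$$\tfrac{19}{20}r_{k+1}\le|Df(\theta_0)(\theta_{k+1}-\theta_\star)|\le r_k/5+3\epsilon'.$$
Since $r_0\le\operatorname{poly}(m)$, we reach $r_k=O(\epsilon')$ in $O(\log(m/\epsilon'))$ rounds.

By the lower bounds in Proposition 8, the computed $u'_a$ and $G'_1$ are then within $\operatorname{poly}(m)\epsilon'$ of $Vu_a$ and $VG_1V^*$, for one unknown unitary $V$.

The direction of $u_1$ is uniform and $|u_1|^2\sim n$. So the numbers $|u_{1j}|^2$ are independent exponentials multiplied by a common factor $1+o(1)$. With probability $1-O(1/n)$, the diagonal entries of $G_1$ are thus separated by at least $n^{-3}$. The eigenvectors of $G'_1$ then give $V$, up to column phases and order, with error $\operatorname{poly}(m)\epsilon'$. Choosing $\epsilon'=\epsilon/\operatorname{poly}(m)$ completes the proof. ∎

## Appendix A. Proof of Proposition 5

All events in this appendix have probability $1-n^{-\omega(1)}$, so polynomially many may be intersected. We use the representation (4). Standard Gaussian estimates [19] give:

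- $\|W-I\|\lesssim\sqrt{n/m}$ and $\|z_a\|_\infty\lesssim1$;
- $|z_a^*z_b-n\delta_{ab}|\lesssim\sqrt n$;
- $\|\sum_{a\in S}\zeta_a\|\lesssim n+|S|$ for all $S$, by a union bound over sets of each size.

The last estimate gives the subset bound in (R2). We use three further tools.

**Invariant matrices.** Suppose the law of a $d\times d$ Hermitian matrix $H$, with $d\in\{m-1,m\}$, is invariant under unitary conjugation. Then $|H_{ab}-\delta_{ab}\operatorname{tr}H/d|\lesssim\|H\|_F/d$. This is the Hanson–Wright inequality for a uniform unit vector, followed by polarization.

**Matrix Chernoff bounds [17].** Let $Y_1,\dots,Y_k$ be i.i.d. positive semidefinite matrices of dimension $\operatorname{poly}(n)$, with $\|Y_b\|\lesssim R$. Then
$$\Big\|\sum_bY_b\Big\|\lesssim k\|\mathbb EY_1\|+R,\qquad\lambda_{\min}\Big(\sum_bY_b\Big)\ge\tfrac k2\lambda_{\min}(\mathbb EY_1)-\tilde O(R).$$
Our $Y_b$ are bounded-degree Gaussian polynomials that obey the norm bound except with probability $n^{-\omega(1)}$. Truncating them changes their means by $n^{-\omega(1)}$.

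**Decoupling.** Consider an operator with blocks indexed by $(b,a)$ and with zero diagonal blocks. Repeatedly halving $[m]$ writes it as a sum of $O(\log m)$ direct sums of suboperators whose row and column index sets are disjoint. It suffices to bound each of these $O(m)$ suboperators. In doing so we may condition on the $z_a$ in its column set.

**Proof of (R1).** The bound on $\|u_a\|_\infty$ is the coordinate tail bound for a uniform unit vector. For the rest, apply the invariant-matrix bound twice. The matrix $K$ has trace $mn$ and Frobenius norm $m\sqrt n$. The matrix $(u_b^*G_cu_a)_{a,b\ne c}$ has Frobenius norm $\tilde O(m\sqrt n)$ and trace $m(h_c-n)-u_c^*G_cu_c=\tilde O(m\sqrt n)$.

The same tool applies to $ZZ^*-K$, which has Frobenius norm $\tilde O(n\sqrt m)$ and trace $\tilde O(\sqrt{nm})$. It gives
$$|K_{ab}-z_a^*z_b|\lesssim n/\sqrt m.\tag{11}$$

**Proof of (R2).** Let $g_a=(|z_{aj}|^2-1)_j$. Each of $\zeta_a-I$, $z_a\otimes z_a$ and $g_a\otimes z_a$ has squared norm $\tilde O(n^2)$ and a second-moment operator of norm $O(1)$. By the Chernoff bound and $m\le n^2$,
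$$[\![\zeta-I]\!],\ [\![z\otimes z]\!],\ [\![g\otimes z]\!]\lesssim n.\tag{12}$$
Since $F_a=W(\zeta_a-I)W+W^2-I$ and $\sqrt m\|W^2-I\|_F\lesssim n$, we get $[\![F]\!]\lesssim n$.

The diagonal of $G_a$ differs from $g_a$ by a vector of length $\tilde O(|u_a-z_a|)=\tilde O(n/\sqrt m)$. Hence $[\![G\otimes u]\!]\lesssim n$. The Gram matrix of this family is $K\circ\Lambda$.

To bound $[\![G]\!]$, fix real unit vectors $x,y$ and consider $\sum_{a,j}x_ay_j\min(|u_{aj}|^2,\log^2n)$. As a function of $A$, it is Lipschitz in Frobenius norm with constant $\ell=2\sqrt m\log n$. An $\ell$-Lipschitz function of a Haar unitary deviates from its mean by $r$ with probability at most $2e^{-\Omega(mr^2/\ell^2)}$ [13]. A union bound over a net of size $9^{m+n}$ gives deviations $\tilde O(\sqrt m)$ for all $x,y$. Each truncated entry has mean $1-n^{-\omega(1)}$, and with the required probability no entry is truncated. Thus $[\![G]\!]\lesssim\sqrt m$.

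**Proof of (R3).** Condition on $z_a$ and work on the real subspace $\{x:z_a^*x\in\mathbb R\}$. For $b\ne a$,
$$\mathbb E(\operatorname{Re}x^*\zeta_bz_a)^2\ge\big\|\tfrac12(z_ax^*+xz_a^*)\big\|_F^2\ge\tfrac12|z_a|^2|x|^2,\qquad|\zeta_bz_a|^2\lesssim n^2.$$
The lower Chernoff bound gives $\sum_{b\ne a}(\operatorname{Re}x^*\zeta_bz_a)^2\ge nm|x|^2/5$ for all such $x$.

Take $x=Wy$, so that $z_a^*x=u_a^*y$ is real. Replacing $z_b^*z_a$ by $K_{ba}$ turns $x^*\zeta_bz_a$ into $y^*\phi_bu_a$. By (11), this changes the square root of the sum by $\tilde O(n|y|)=o(\sqrt{nm}\,|y|)$.

**Proof of (R4).** By (11), up to entrywise errors $\tilde O(\kappa^6)$, the two matrices have off-diagonal entries $\langle\xi_a,\xi_b\rangle/n$, with $\xi_a=\zeta_a-I$ or $\xi_a=z_a\otimes z_a$. After decoupling, the rows are conditionally independent. They have squared norm $\tilde O(m)$, and by (12) their second-moment operator has norm $\tilde O(1)$. The Chernoff bound gives spectral norm $\tilde O(\sqrt m)$.

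**Proof of (R5).** Both $M_b$ and $M'_b$ are sums of outer products of $\phi_au_b=K_{ab}u_a$ with $\Delta_au_b$. Replace $K_{ab}$ by $z_a^*z_b$. By (11), the total squared error is
$$\tilde O\Big(m\cdot\frac{n^2}m\sum_{a,b}|\Delta_au_b|^2\Big)=\tilde O(n^2m\|\Delta\|_F^2).$$
Put $\Gamma_a=\Delta_aW$, so that $\sum_a\Gamma_a=0$. Apart from a bounded factor $W$, the two expressions in (R5) become
$$\sum_{a\ne b}(\zeta_a-I)(\zeta_b-I)\Gamma_a^*-(2\zeta_b-I)\Gamma_b^*\quad\text{and}\quad\sum_{a\ne b}(\zeta_a-I)z_b\otimes\Gamma_az_b-z_b\otimes\Gamma_bz_b.$$
The final terms have total squared norm $\tilde O(n^2\|\Gamma\|_F^2)$.

We bound the sums as real-linear operators on *arbitrary* families $\Gamma$, so the dependence of $\Gamma$ on $W$ is harmless. Decouple, with $a\in S$ and $b\notin S$. For a single $b$, either operator has squared norm $\tilde O(n^2m)$. This follows from $|z_b|\lesssim\sqrt n$, $\|\zeta_a-I\|\lesssim n$ and $[\![((\zeta_a-I)z_b)_{a\in S}]\!]\lesssim\sqrt{nm}$.

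Each output coordinate has the form $z_b^*Yz_b-\operatorname{tr}Y$ or $z_b^TYz_b$, with second moment at most $2\|Y\|_F^2$. Taken together, the entries of these matrices $Y$ are those of $\sum_{a\in S}(\zeta_a-I)\otimes\Gamma_a$, or of the same sum with $\Gamma_a^*$. By (12), the expected squared output is $\tilde O(n^2\|\Gamma\|_F^2)$. The Chernoff bound over $b$ now gives (R5). ∎

## Appendix B. Proof of Proposition 6

Put $k_{ab}=K_{ab}/\sqrt n$ for $a\ne b$, and write $\approx$ for equality up to $\tilde O(n^{-1/2})$. By (5), we know every $|k_{ab}|^2$ and every $\operatorname{Re}(k_{ab}k_{bc}k_{ca})$ to this accuracy.

Call a Hermitian array $k'$ on a vertex set *consistent* if its entries are $\tilde O(1)$ and it matches these data up to $\approx$. The tolerances increase a constant number of times below. Set $\gamma=\log^{-30}n$.

**Filling in an edge.** Call $(a,b;s,t)$ *good* if $|\operatorname{Im}(k_{as}k_{sb}k_{bt}k_{ta})|\ge\gamma$. The triangles $abs$ and $abt$ give two real linear equations for $k_{ab}$, and this quantity is the modulus of their determinant. So for a good tuple, knowing the four edges from $\{a,b\}$ to $\{s,t\}$ up to $\approx$ determines $k_{ab}$ up to $\approx$.

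**Attaching a vertex.** For a triangle $stw$ and a further vertex $a$, put
$$\tau=k_{st}k_{tw}k_{ws},\qquad\alpha=k_{as}k_{st}k_{ta},\qquad\beta=k_{as}k_{sw}k_{wa}.$$
Call $(stw;a)$ *good* if two conditions hold. First, $|\operatorname{Im}\alpha|,|\operatorname{Im}\beta|\ge\gamma$. Second, conjugating $\alpha$, $\beta$ or both changes $\operatorname{Re}(\bar\alpha\beta\tau)$ by at least $\gamma$.

Suppose the tuple is good, $k'$ is consistent on these four vertices, and $k'\approx k$ on the triangle. The moduli and real parts of $\alpha$ and $\beta$ determine each of them up to $\approx$ and conjugation. The identity
$$\bar\alpha\beta\tau=|k_{as}k_{st}k_{sw}|^2\,k_{at}k_{tw}k_{wa}$$
and the datum for the triangle $atw$ exclude the three wrong choices. Each factor of $\alpha$ and $\beta$ has modulus at least $1/\tilde O(1)$. After rephasing $u_a$ to match $k'_{as}$, division gives $k'\approx k$ on all three new edges.

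Both notions of goodness are invariant under rephasing and conjugation.

**Enough tuples are good.** Let $R=[r]$ with $r=12\lceil\log_2m\rceil$, and partition $R$ into triples. Apply Gram–Schmidt to $z_1,\dots,z_r$ to get $q_1,\dots,q_r$. For $s\in R$ and $a>s$, the variables $g_{sa}=q_s^*z_a$ are independent standard complex Gaussians. They satisfy $z_s^*z_a=\sqrt n\,g_{sa}+\tilde O(1)$, so $k_{sa}=g_{sa}+\tilde O(\kappa^6)$ by (11). For large $c_0$, it suffices to prove goodness for $g$ with threshold $2\gamma$.

Each condition bounds from below a fixed nonzero polynomial of degree at most nine. By Carbery–Wright, it fails with probability $O(\gamma^{1/9})$. Since $r^2\gamma^{1/9}=o(1)$, the following hold with probability $1-o(1)$.

1. We have $|\operatorname{Im}(k_{12}k_{23}k_{31})|\ge\gamma$. For distinct $a,b\in R\setminus\{1,2,3\}$, the tuples $(123;a)$ and $(a,b;1,2)$ are good.
2. Every $a\notin R$ has a triple $stw$ of the partition for which $(stw;a)$ and all $(a,b;s,t)$ with $b\in R\setminus\{s,t,w\}$ are good.
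3. Every pair of distinct $a,b\notin R$ has a good tuple $(a,b;s,t)$ with $s,t\in R$.

Item 1 is a union bound. For item 2, condition on the Gaussians inside $R$. By Markov's inequality, except with probability $O(r^2\gamma^{1/9})$, every triple has conditional failure probability at most $1/2$. This probability does not depend on $a$. Different triples are conditionally independent, so a given $a$ fails with probability at most $2^{-r/3}\le m^{-4}$. Item 3 follows by trying $r/2$ disjoint pairs $s,t$, which are independent.

**Reconstruction.** All searches below use grids of mesh $1/n$ in constant dimension, and so take polynomial time.

First find a consistent array on $\{1,2,3\}$. By item 1, it agrees with $k$ up to $\approx$, after rephasing and possibly conjugating. Attach each other vertex of $R$ to this triangle by grid search. Then fill in the remaining edges of $R$.

For each $a\notin R$, try every triple and every grid value for the three edges joining it to $a$. Fill in the other edges from $a$ to $R$, and accept any result that is consistent on $R\cup\{a\}$. By item 2, some candidate is accepted. Applying the two rules at the good triple shows that *every* accepted candidate agrees with $k$ up to $\approx$, after rephasing $u_a$.

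Finally, for $a,b\notin R$, fill in the edge $ab$ using the pair $s,t\in R$ whose estimated determinant has the largest modulus. This is accurate by item 3. Set $\hat K_{ab}=\sqrt n\,k'_{ab}$ and $\hat K_{aa}=h_a$. ∎

## References

[1] S. Aaronson and A. Arkhipov. The computational complexity of linear optics. STOC 2011.

[2] S. Aaronson and S. Grewal. Efficient tomography of non-interacting fermion states. TQC 2023. arXiv:2102.10458.

[3] A. Arkhipov. BosonSampling is robust against small errors in the network matrix. *Phys. Rev. A* 92, 2015.

[4] L. Banchi et al. Learning Gaussian boson sampling experiments from their samples. arXiv:2612.27128.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[7] S. Chen, J. Li, Y. Li and A. Zhang. Learning polynomial transformations via generalized tensor decompositions. STOC 2023.

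[8] J. Iosue, Y.-X. Wang, I. Datta, S. Ghosh, C. Oh, B. Fefferman and A. Gorshkov. Higher moment theory and learnability of bosonic states. arXiv:2510.01610.

[10] N. Kayal. Affine projections of polynomials. STOC 2012.

[11] A. Kurkin, U. Chabaud, Z. Kolarovszki, B. Bakó, Z. Zimborás and V. Dunjko. Universality of classically trainable, quantum-deployed boson-sampling generative models. arXiv:2603.11014.

[12] A. Laing and J. O'Brien. Super-stable tomography of any linear optical device. arXiv:1208.2868.

[13] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[14] A. Nietner. Free fermion distributions are hard to learn. arXiv:2306.04731.

[15] A. Nietner et al. On the average-case complexity of learning output distributions of quantum circuits. arXiv:2305.05765.

[16] G. W. Stewart and J. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

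[18] J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. ICML 2017.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[20] J. Voss, M. Belkin and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. NIPS 2015.

[21] M. Walschaers et al. Statistical benchmark for BosonSampling. *New J. Phys.* 18, 2016.
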